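\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\title{Strategyproofness and the Core\\ in Structured Dichotomous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calO}{\mathcal{O}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\maketitle

\begin{abstract}\noindent
In general, an approval-based committee rule cannot be both proportional and strategyproof. Peters, who proved this, asked whether the conflict disappears when voters approve intervals of a candidate axis. We show that it does, provided that the axis is fixed before the votes are cast. We give a deterministic, anonymous, polynomial-time rule that is strategyproof on all profiles and selects a committee in the core, even for the Droop quota, whenever the votes are intervals of the axis. This holds for all numbers of voters and seats, and extends to voter interval and linearly consistent preferences when the candidates' positions are public. For votes derived from a public single-crossing list of rankings, we obtain strategyproofness together with justified representation. We also show that Pareto optimality cannot in general be added to these guarantees, and determine which extensions of the interval domain admit randomized strategyproof core-selecting rules when candidates may be cloned or withdrawn.
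\end{abstract}

\section{Introduction}

A committee elected from approval ballots should represent the voters proportionally, and voters should have no reason to lie. Each goal can be met separately. Approval Voting is strategyproof, while rules such as Proportional Approval Voting (PAV) give strong guarantees to cohesive groups \citep{ABC17,LS23}. However, \citet{Pet18a} proved that the goals conflict. With $k\ge3$ seats, more than $k$ candidates, and a number of voters divisible by $k$, no resolute rule that avoids unapproved candidates satisfies even weak forms of both. The obstacle is free riding: a voter conceals her approval of a candidate who wins anyway, and so obtains an additional representative. The conflict persists when a candidate may hold several seats \citep{DDE23}, and it has led to the study of weaker notions of truthfulness \citep{DDE23,AT26}.

The classical response to such an impossibility is to restrict the preferences. Single-peakedness owes much of its importance to the strategyproofness of median rules \citep{Mou80}. For dichotomous preferences, \citet{EL15} developed a hierarchy of one-dimensional domains. It includes the candidate interval (CI) and voter interval (VI) domains, and its largest member is the possibly single-crossing (PSC) domain. These restrictions have been successful in other respects. PAV can be computed in polynomial time on CI \citep{Pet18b} and on VI \citep{ALS26,MS26}. Moreover, \citet{PS22} showed how to find a committee in the core for linearly consistent (LC) preferences, which generalize both. It is natural to ask whether the restrictions also remove the incentive to lie. \citet{Pet18a} posed the problem of finding a proportional rule that cannot be manipulated on CI. To our knowledge it has remained open, even for justified representation.

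We solve this problem with the core as the notion of proportionality. As with median rules, the axis must be fixed in advance. Our \emph{sweep rule} passes along it once and elects a candidate when that candidate's score exceeds a threshold, which rises by one quota with each seat filled. The score also counts the voters whose intervals have already ended, so a voter cannot save her weight for later by concealing a popular candidate. The rule has three further features.
\begin{itemize}
\item It works on the whole LC domain if the candidates' positions are public. This covers every restriction of Elkind and Lackner other than PSC.
\item It is strategyproof on \emph{all} profiles. Structure is needed only for proportionality, so no ballot has to be forbidden.
\item If $d$ votes violate the structure, the other voters keep their core guarantee, with the quota increased by $d$.
\end{itemize}
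The use of quantiles is not new. It appears in percentile mechanisms for facility location \citep{SBS13}. Closest to our work, the core algorithm of \citet{PS22} rounds a fractional committee by a variant of the median rule. Our contribution is to obtain the core together with truthfulness for voters who count their approved winners.

We then use the sweep rule to obtain strategyproofness and justified representation on every fixed PSC domain. For interval votes over parties that can hold several seats, we obtain Pareto optimality in addition to strategyproofness and the core. Finally, we prove that the main result cannot be strengthened in several natural ways (see Table~\ref{tab:results} for a summary).

\section{Basic Definitions}

We write $[x:y]$ for the set of integers between $x$ and $y$. There is a set $C$ of $m$ candidates, and a \emph{vote} is a subset of $C$. A \emph{profile} $\calP=(v_1,\dots,v_n)$ lists the votes of $n\ge1$ voters. Given $k\in[1:m]$, a \emph{committee} is a set of $k$ candidates, and a \emph{rule} $f$ maps each profile to one committee. Throughout,
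\[
q=\frac{n}{k+1}
\]
is the Droop quota; it need not be an integer. Voter $i$ \emph{prefers} a set $T$ to a set $W$ if $|v_i\cap T|>|v_i\cap W|$.

A rule is \emph{strategyproof} if $|v_i\cap f(\calP')|\le|v_i\cap f(\calP)|$ whenever $\calP'$ is obtained from $\calP$ by changing the vote of voter $i$. This is the strongest of the notions considered by \citet{Pet18a}. A rule is \emph{anonymous} if it ignores the order of the votes. It is \emph{weakly efficient} if $f(\calP)\subseteq\bigcup_i v_i$ whenever $|\bigcup_i v_i|\ge k$. A committee $W$ is \emph{Pareto optimal} if no committee is preferred to $W$ by some voter while being at least as good for all voters.

A committee $W$ is in the \emph{core} if, for each nonempty $T\subseteq C$, fewer than $|T|\cdot n/k$ voters prefer $T$ to $W$. It is in the \emph{Droop core} if, for each $T$, at most $|T|\cdot q$ voters do so. It provides \emph{extended justified representation} (EJR) if, for each $\ell\ge1$, every group of at least $\ell n/k$ voters with $\ell$ commonly approved candidates has a member who approves at least $\ell$ candidates in $W$. The case $\ell=1$ is \emph{justified representation} (JR); see \citet{ABC17}. We have
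\[
\text{Droop core}\ \Rightarrow\ \text{core}\ \Rightarrow\ \text{EJR}\ \Rightarrow\ \text{JR},
\]
and JR implies the proportionality axiom in Peters' theorem.

A \emph{domain} is a set of admissible votes. A rule has a property \emph{on a domain} if it has that property when all votes, true or reported, are admissible.

\section{Preference Restrictions}\label{sec:domains}

\citet{EL15} call a profile structured if some ordering or embedding explains it. To study incentives, we must say which part of the explanation the rule knows. We take the candidates' positions (for PSC, the possible rankings) to be public, and everything about an individual voter to be private. The empty vote is admissible in each of the following domains.

\begin{enumerate}
\item \emph{Candidate Interval (CI)}: An order of $C$, the \emph{axis}, is public. The admissible votes are its intervals. Admitting only prefixes and suffixes gives the \emph{Candidate Extremal Interval (CEI)} domain.

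\item \emph{Voter-Candidate Interval (VCI)} \citep{GBS21}: Each candidate has a public closed interval of the real line. Each voter has a private closed interval, and approves the candidates whose intervals meet hers. If the voters' intervals are points, we obtain the \emph{Voter Interval (VI)} domain.

\item \emph{Linearly Consistent (LC)}: A \emph{frame} is public. It consists of an order $c_1,\dots,c_m$ of $C$ and a \emph{level} $\lambda(c)\in\mathbb R$ for each candidate $c$. A vote is admissible, or \emph{fits} the frame, if it equals
\[
\{c_j: j\le r,\ \lambda(c_j)\ge\tau\}
\]
for some $r$ and $\tau$. Thus candidates are judged on two criteria, and each voter has a private threshold for each criterion.

\item \emph{Possibly Single-Crossing (PSC)}: A single-crossing list of rankings of $C$ is public; that is, each pair of candidates changes its relative order at most once along the list. The admissible votes are the top segments of these rankings.
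\end{enumerate}

Given a frame and any nonempty vote $v$, let
\[
r(v)=\max\{j:c_j\in v\},\qquad \tau(v)=\min\{\lambda(c):c\in v\}.
\]
Set $r(\emptyset)=0$ and $\tau(\emptyset)=\infty$. If $v$ fits the frame, then
\begin{equation}\label{eq:canonical}
v=\{c_j: j\le r(v),\ \lambda(c_j)\ge\tau(v)\}.
\end{equation}

\subsection{Relations}

\citet{PS22} call a profile linearly consistent if voters and candidates can be ordered so that, whenever $i<j$ and $a$ precedes $b$, the conditions $b\in v_i$ and $a\in v_j$ imply $a\in v_i$. The next proposition justifies our use of their term. In substance it is known \citep{ALS26}; we include a proof to show that the frame needs only public information.

\begin{proposition}\label{prop:frames}
For every CI, VI or VCI domain there is a frame, determined by the public information, that all admissible votes fit. A profile fits some frame if and only if it is linearly consistent.
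\end{proposition}
\begin{proof}
For CI, use the axis and set $\lambda(c_j)=j$. For VCI and VI, let $[x_c,y_c]$ be the interval of $c$. It meets $[x,y]$ if and only if $x_c\le y$ and $y_c\ge x$. Hence we can order the candidates by $x_c$ and set $\lambda(c)=y_c$.

Given a linearly consistent profile, keep its candidate order and let $\lambda(c)$ be the index of the last voter who approves $c$, or $0$ if there is none. Linear consistency gives $v_i=\{c_j:j\le r(v_i),\ \lambda(c_j)\ge i\}$. Conversely, if a profile fits a frame, sort the voters by nondecreasing $\tau(v_i)$. Suppose that $i<j$, $a$ precedes $b$, $b\in v_i$ and $a\in v_j$. Then $\lambda(a)\ge\tau(v_j)\ge\tau(v_i)$, so $a\in v_i$ by~\eqref{eq:canonical}.
\end{proof}

\subsection{Unknown axes}\label{sec:unknown}

Some public information is necessary. Consider the proof of \citet[Lemma~5.3]{Pet18a} for $n=k=3$ and $m=4$. If JR is assumed, it uses only profiles of the forms $(\{a,b\},\{c\},\{d\})$ and $(\{a,b\},\{a,c\},\{d\})$, up to renaming voters and candidates. Each of these is both CI and VI for suitable orders. Thus no rule provides JR on all such profiles and resists all manipulations between them.

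\begin{table}
\begin{center}
\small
\begin{tabular}{l|l|l}
domain & with strategyproofness & reference\\
\hline
CI, VI, VCI, LC & Droop core & Corollary~\ref{cor:main}\\
PSC & JR (core is open) & Theorem~\ref{thm:psc}\\
CI, party-approval & Droop core and Pareto optimality & Theorem~\ref{thm:party}\\
\hline
CEI ($k\ge3$, $n=2k$) & not both JR and Pareto optimality & Proposition~\ref{prop:pareto}\\
paths in a tree ($n=k\ge4$) & not EJR & Proposition~\ref{prop:tree}\\
CI, unknown axis ($n=k=3$) & not JR & \citet{Pet18a}
\end{tabular}
\caption{What deterministic strategyproof rules can guarantee. The domain is public except in the last row. Negative entries refer to suitably chosen candidate sets.}
\label{tab:results}
\end{center}
\end{table}

\section{Rules for Committee Selection}\label{sec:rules}

Fix a frame, and write $C_j=\{c_1,\dots,c_j\}$. The \emph{extension} of an arbitrary vote $v$ is
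\[
\widehat v=v\cup\{c_j: j>r(v),\ \lambda(c_j)\ge\tau(v)\}.
\]
On a CI axis, an interval is extended to the right end of the axis. We use two properties of extensions. First, every vote agrees with its extension up to its last approved candidate. Second, if $v$ fits the frame, then $\widehat v=\{c:\lambda(c)\ge\tau(v)\}$ by~\eqref{eq:canonical}, so the extensions of fitting votes are nested. The first property will give strategyproofness and the second will give the core.

\begin{definition}\label{def:sweep}
Given a profile $\calP$, let $D=\bigcup_i v_i$ and $s(c)=|\{i:c\in\widehat v_i\}|$. If $|D|<k$, the \emph{sweep rule} outputs $D$ together with the first $k-|D|$ other candidates. Otherwise, it visits the members of $D$ in the order of the frame. Suppose that $e$ seats are filled when it reaches $c$.
\begin{itemize}
\item[(1)] If exactly $k-e$ members of $D$ remain, counting $c$, it elects all of them and stops. We say that the sweep \emph{closes} at $c$.
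\item[(2)] Otherwise, it elects $c$ if $s(c)>(e+1)q$, and rejects $c$ if not.
\end{itemize}
\end{definition}

Since $s(c)\le n=(k+1)q$, at most $k$ candidates are elected. By step~(1), there are never fewer remaining candidates than empty seats, so exactly $k$ are elected. The rule is anonymous and weakly efficient, and it takes $\calO(nm)$ arithmetic operations and comparisons.

\begin{example}
Take the CI axis $a,b,c,d$, the profile $(\{a,b\},\{b\},\{b,c,d\})$ and $k=3$. The scores are $1,3,3,3$ and the thresholds are $\frac34,\frac32,\frac94$, so the committee is $\{a,b,c\}$. If the third voter tries to free ride by reporting $\{d\}$, the committee becomes $\{a,b,d\}$. She gains $d$ but loses $c$.
\end{example}

\begin{theorem}\label{thm:sp}
For every frame, the sweep rule is strategyproof on all profiles, whether or not the votes fit the frame.
\end{theorem}
\begin{proof}
Suppose that a voter with true vote $v$ changes her report. Let $D$, $s$ and $W$ be the approved set, the scores and the committee before the change, and let $D'$, $s'$ and $W'$ be those after it. As $|W|=|W'|$, it suffices to prove either $|W'\cap v|\le|W\cap v|$ or $|W'\setminus v|\ge|W\setminus v|$.

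We have $v\subseteq D$ and $D\setminus v\subseteq D'$. If $|D|<k$, then $v\subseteq W$. If $|D'|<k\le|D|$, then $W\setminus v\subseteq D\setminus v\subseteq W'$. In both cases we are done, so assume that $|D|,|D'|\ge k$.

Within $C_{r(v)}$, the truthful vote contributes to the scores of exactly the members of $v$. Therefore
\begin{equation}\label{eq:scores}
s'(c)\le s(c)\ \text{ for } c\in v,\qquad
s'(c)\ge s(c)\ \text{ for } c\in C_{r(v)}\setminus v.
\end{equation}
Let $a_j=|(W\cap C_j)\cap v|$ and $b_j=|(W\cap C_j)\setminus v|$, and define $a'_j$ and $b'_j$ in the same way from $W'$. Let $t\in[0:r(v)]$ be the largest index such that neither sweep closes at a candidate in $C_t$. We claim that
\begin{equation}\label{eq:invariant}
a'_j\le a_j\quad\text{and}\quad b'_j\ge b_j\qquad\text{for all } j\in[0:t].
\end{equation}
This is clear for $j=0$. For the induction step, put $e=a_{j-1}+b_{j-1}$ and $e'=a'_{j-1}+b'_{j-1}$.

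If $c_j\in v$, then \eqref{eq:invariant} can fail only if $a'_{j-1}=a_{j-1}$ and $c_j\in W'\setminus W$. In that case $e'\ge e$, and \eqref{eq:scores} gives
\[
s(c_j)\ge s'(c_j)>(e'+1)q\ge(e+1)q.
\]
Since $c_j\in D$, the truthful sweep elects $c_j$, a contradiction.

If $c_j\notin v$, then \eqref{eq:invariant} can fail only if $b'_{j-1}=b_{j-1}$ and $c_j\in W\setminus W'$. In that case $e'\le e$, and
\[
s'(c_j)\ge s(c_j)>(e+1)q\ge(e'+1)q.
\]
Since $c_j\in D\setminus v\subseteq D'$, the manipulated sweep elects $c_j$, again a contradiction. This proves~\eqref{eq:invariant}.

If $t=r(v)$, or if the truthful sweep closes at $c_{t+1}$, then $W$ contains $v\setminus C_t$. Together with $a'_t\le a_t$, this gives $|W'\cap v|\le|W\cap v|$. Otherwise, the manipulated sweep closes at $c_{t+1}$. Then $W'$ contains $D'\setminus C_t$, and hence every member of $W\setminus v$ outside $C_t$. Together with $b'_t\ge b_t$, this gives $|W'\setminus v|\ge|W\setminus v|$.
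\end{proof}

We now turn to proportionality. \citet{EL15} asked whether nearly structured profiles keep the benefits of structure, and we allow some unstructured votes from the outset.

\begin{theorem}\label{thm:core}
Suppose that all but $d$ votes in $\calP$ fit the frame, and let $W$ be the output of the sweep rule. For every $T\subseteq C$, at most $|T|(q+d)$ of the voters with fitting votes prefer $T$ to $W$. In particular, if all votes fit, then $W$ is in the Droop core.
\end{theorem}
\begin{proof}
If $|D|<k$, nobody prefers any set to $W$, so assume that $|D|\ge k$. Number the voters with fitting votes $1,\dots,n-d$ by nondecreasing $\tau(v_i)$, and let $s_0(c)$ be their contribution to $s(c)$. Then $s(c)-d\le s_0(c)\le s(c)$. Since $\widehat v_1\supseteq\dots\supseteq\widehat v_{n-d}$, for $i\in[1:n-d]$ we have
\begin{equation}\label{eq:nested}
c\in\widehat v_i\quad\Longleftrightarrow\quad s_0(c)\ge i.
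\end{equation}
Let $w_1,\dots,w_k$ be the members of $W$ in the order of the frame. Give each candidate a \emph{position} on the real line by setting
\[
p(c_j)=(|W\cap C_j|+1)\,q.
\]
Thus $p(w_j)=(j+1)q$, and every $c\in D\setminus W$ satisfies $s(c)\le p(c)$ because it was rejected.

Let $S\subseteq[1:n-d]$ be the set of voters with fitting votes who prefer $T$ to $W$. The set $X=\bigcup_{i\in S}[i-1,i)$ has total length $|S|$. For reals $x<y$, write $T(x,y)=\{c\in T:x<p(c)\le y\}$. We claim that for each $x\in X$ there is a $y>x$ with
\begin{equation}\label{eq:dense}
y-x\le|T(x,y)|\,(q+d).
\end{equation}

To prove this, let $x\in[i-1,i)$ with $i\in S$, and let $U=(v_i\cap T)\setminus W$. Since $i$ prefers $T$,
\begin{equation}\label{eq:gain}
|U|\ge|(v_i\cap W)\setminus T|+1.
\end{equation}
Let $c^*$ be the last member of $U$, let $e$ be the number of winners that precede it, and put $y=p(c^*)=(e+1)q$. For every $c\in U$ we have
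\[
x<i\le s_0(c)\le s(c)\le p(c)\le y.
\]
Hence $y>x$ and $U\subseteq T(x,y)$.

Next, let $J=\{w_j: j\in[1:e],\ jq>x+d\}$, so that $|J|\ge e-(x+d)/q$. Each $w_j\in J$ precedes the rejected candidate $c^*$, and so was elected in step~(2). Thus $s_0(w_j)>jq-d>x\ge i-1$, and $w_j\in\widehat v_i$ by~\eqref{eq:nested}. Since $w_j$ precedes $c^*\in v_i$, it follows that $w_j\in v_i$. By~\eqref{eq:gain}, we obtain $|U|\ge|J\setminus T|+1$. All members of $J$ have positions in $(x,y]$, and $J$ is disjoint from $U$. Therefore
\[
|T(x,y)|\ge|U|+|J\cap T|\ge|J|+1\ge\frac{y-x-d}{q}.
\]
As $|T(x,y)|\ge1$, this implies~\eqref{eq:dense}.

Finally, we cover $X$ from the left. Put $y_0=0$. As long as $X\cap[y_{h-1},\infty)$ is nonempty, let $x_h$ be its minimum and choose $y_h>x_h$ according to~\eqref{eq:dense}. The sets $T(x_h,y_h)$ are nonempty and pairwise disjoint, so the process ends. The intervals $[x_h,y_h)$ then cover $X$, and
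\[
|S|\le\sum_h(y_h-x_h)\le(q+d)\sum_h|T(x_h,y_h)|\le|T|(q+d).\qedhere
\]
\end{proof}

If $d<n/(k(k+1))$, then $q+d<n/k$, so the voters with fitting votes keep the full guarantee of the ordinary core. For $d=0$, Proposition~\ref{prop:frames} and the two theorems give our main result.

\begin{corollary}\label{cor:main}
Fix a public CI, VI, VCI or LC domain. For all $n$ and $k$, there is a deterministic, anonymous, weakly efficient, polynomial-time rule that is strategyproof on all profiles and selects a committee in the Droop core on every profile of admissible votes.
\end{corollary}

PSC is strictly more general than LC \citep{PS22}. Nevertheless, Peters' impossibility fails there too, because a suitable subset of the candidates forms a CI axis.

\begin{theorem}\label{thm:psc}
Fix a public PSC domain. For all $n$ and $k$, there is a deterministic, anonymous, weakly efficient, polynomial-time rule that is strategyproof on all profiles and provides JR on every profile of admissible votes.
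\end{theorem}
\begin{proof}
Let $\succ_1,\succ_2,\dots$ be the public list, and let $H$ be the set of candidates that are first in some ranking. By single-crossingness, the rankings with a given first candidate are consecutive. Order $H$ accordingly, and extend this to an order of $C$ in which $H$ comes first. Let $D=\bigcup_i v_i$. The rule has two cases.
\begin{itemize}
\item[(A)] If $|D\cap H|\ge k$, apply the sweep rule for the CI axis $H$ to the votes $v_i\cap H$.
\item[(B)] Otherwise, elect the first $k$ members of $D$. If $|D|<k$, elect $D$ and the first $k-|D|$ other candidates.
\end{itemize}
Only strategyproofness and JR need proof.

For strategyproofness, use the notation of Theorem~\ref{thm:sp}. That theorem applies if both profiles fall under (A). If only the truthful profile does, then $W\setminus v\subseteq D'\cap H\subseteq W'$. If only the manipulated profile does, then $W'\cap v\subseteq H\cap v\subseteq W$. Suppose that both fall under (B). The cases $|D|<k$ and $|D'|<k$ are handled as in Theorem~\ref{thm:sp}. In the remaining case, compare the last members of the two committees. If that of $W'$ comes no later, then $W'\cap v\subseteq W$; otherwise $W\setminus v\subseteq W'$. Thus the voter never gains.

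For JR, assume that all votes are admissible. Every nonempty vote meets $H$, so under (B) every such vote contains a winner. Consider (A). Each set $v_i\cap H$ is an interval of $H$, as in \citet{EFS14}. Indeed, let $a,b,c\in H$ occur in this order, and let $b$ be first in $\succ_t$. By single-crossingness, $b\succ_u c$ for all $u\le t$, and $b\succ_u a$ for all $u\ge t$. So a top segment containing $a$ and $c$ contains $b$.

Let $S$ be a nonempty group of voters who all approve some $c\in C$. Assign to each of them a ranking of which her vote is a top segment, and let $t$ and $t'$ be the smallest and largest indices used. If $h\ne c$ is first in $\succ_u$ with $t\le u\le t'$, then $h\succ_t c$ or $h\succ_{t'}c$. Hence the set $I=H\cap\bigcup_{i\in S}v_i$ contains the first candidates of all of $\succ_t,\dots,\succ_{t'}$. These form an interval of $H$ that meets each $v_i\cap H$ with $i\in S$. Thus $I$ is an interval.

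Suppose that $W\cap I=\emptyset$. The last member $b$ of $I$ was rejected, say with $e$ seats filled, so $s(b)\le(e+1)q$. Here $s(h)$ counts the nonempty intervals $v_i\cap H$ that start no later than $h$. If $e=0$, then $|S|\le s(b)\le q$. Otherwise, the $e$-th winner $w$ precedes $I$ and was elected in step~(2), so $|S|\le s(b)-s(w)<q$. In both cases $|S|<n/k$.
\end{proof}

The sweep rule need not be Pareto optimal. This can be repaired in \emph{party-approval} elections, the setting of \citet{DDE23}. Here the candidates are parties, committees and the sets $T$ are multisets, and a voter counts the seats of her approved parties.

\begin{theorem}\label{thm:party}
Consider party-approval elections in which the admissible votes are the nonempty intervals of a public axis. On this domain there is a deterministic, anonymous, polynomial-time, strategyproof rule that always selects a Pareto optimal committee in the Droop core.
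\end{theorem}
\begin{proof}
Let the parties be $1,\dots,m$ and let $v_i=[l_i:r_i]$. For $j\in[1:k]$, define
\[
\theta_j=\min\{p:|\{i:l_i\le p\}|>jq\},\qquad w_j=\min\{r_i:r_i\ge\theta_j\}.
\]
Both exist, since $n>kq$ and $\theta_j$ is a left endpoint. The rule gives seat $j$ to $w_j$; call the resulting committee $W$.

If each party is replaced by $k$ consecutive copies, the sweep rule gives seat $j$ to a copy of $\theta_j$. Closing makes no difference: it can happen only within the last approved party, whose copies have score $n$. By Theorem~\ref{thm:core}, the multiset $\{\theta_1,\dots,\theta_k\}$ is in the Droop core, as the condition is trivial for $|T|>k$. Everyone who approves $\theta_j$ approves $w_j$, so $W$ is in the Droop core as well.

Suppose that voter $i$ does not approve $w_j$. If $\theta_j>r_i$, no report of hers decreases $\theta_j$, so seat $j$ stays to the right of $v_i$. Otherwise $w_j\le r_i$, and hence $\theta_j\le w_j<l_i$. Then no report of hers increases $\theta_j$, and $w_j$ is another voter's right endpoint. So seat $j$ stays to the left of $v_i$. This proves strategyproofness.

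Call a party \emph{essential} if it is the first right endpoint at or after some left endpoint. Each $w_j$ is essential. The supporters of any party all approve one essential party, namely the one obtained from their largest left endpoint. So if some committee Pareto dominates $W$, then so does a committee $W'$ of essential parties. Each essential party is the last essential party in some vote, and the first essential party in some vote. Hence, after deleting the other parties, every prefix and every suffix of the axis is a disjoint union of votes. It follows that $W'$ gives each prefix and each suffix at least as many seats as $W$ does. Both have $k$ seats, so $W'=W$, a contradiction.
\end{proof}

\section{Impossibility Results}\label{sec:limits}

We now examine whether Corollary~\ref{cor:main} can be improved. We will use a simple consequence of strategyproofness: if several voters with the same vote $v$ change their reports, one at a time, the number of winners in $v$ cannot increase.

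On unrestricted profiles, Pareto optimality conflicts with proportionality and strategyproofness even for irresolute rules \citep{KVV20}. For our rules, four CEI votes suffice for such a conflict when each candidate can hold only one seat.

\begin{proposition}\label{prop:pareto}
Let $k\ge3$, $m=k+1$ and $n=2k$. No rule on the CEI domain is strategyproof, provides JR and is Pareto optimal.
\end{proposition}
\begin{proof}
Let $a$ and $b$ be the ends of the axis, and put $A=C\setminus\{b\}$ and $B=C\setminus\{a\}$. Let $k$ voters vote $A$ and $k$ voters vote $B$. By symmetry, assume that the committee is not $A$. Let two of the $A$-voters switch to $\{a\}$. By strategyproofness, the committee is still not $A$, so it contains $b$. By JR, it contains $a$. It therefore omits some $z\in A\cap B$. Replacing $b$ by $z$ hurts nobody and helps the remaining $A$-voters.
\end{proof}

Next, the axis cannot be replaced by a tree. The votes below are paths in a star with center $z$. They become singletons when $z$ and $z'$ are deleted, so two exceptional candidates are enough to destroy the result.

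\begin{proposition}\label{prop:tree}
Let $n=k\ge4$ and $C=\{z,z',a_1,\dots,a_k\}$. No rule on the domain of votes $\{a_i\}$ and $\{a_i,z,z'\}$, $i\in[1:k]$, is strategyproof and provides EJR.
\end{proposition}
\begin{proof}
For $S\subseteq[1:k]$, let voter $i$ vote $\{a_i,z,z'\}$ if $i\in S$, and $\{a_i\}$ otherwise. Let $g(S)$ be the number of winners in $\{z,z'\}$. By JR, $a_i$ wins for every $i\notin S$.

If $|S|\ge2$, EJR gives some voter in $S$ two winners, so $g(S)\ge1$. Then some $a_i$ with $i\in S$ loses. Voter $i$ has $g(S)$ approved winners, and reporting $\{a_i\}$ would give her $1+g(S\setminus\{i\})$. Hence $g(S)\ge1+g(S\setminus\{i\})$. Applying this twice to a set $S$ of size four gives $g(S)\ge3$, which is impossible.
\end{proof}

Finally, we ask which votes can be added to CI. Let $\calB$ be a family of subsets of an axis. An \emph{expansion} of $\calB$ is a domain obtained by replacing each point of the axis with zero or more candidates, and each member of $\calB$ with the union of the corresponding sets. We show that only intervals wrapping around the ends of the axis can be added. For randomized rules this condition is also sufficient. Such a rule is \emph{strategyproof in expectation} if no voter can increase her expected number of approved winners.

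\begin{theorem}\label{thm:maximal}
Let $\calB$ be a family of subsets of an axis that contains all intervals. The following conditions are equivalent:
\begin{itemize}
\item[(a)] every member of $\calB$ is an interval or the complement of an interval;
\item[(b)] on every expansion of $\calB$, for all $n$ and $k$, some randomized rule is strategyproof in expectation and always selects a committee in the core.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that (a) fails. After reversing the axis if necessary, there are four points such that some member of $\calB$ contains the first and third, but not the second or fourth. Replace these points, in order, by sets $X_1,X_2,Z,X_3$ of four candidates each, and delete all other points. The votes $X_h$ and $Z\cup X_h$ are admissible for $h=1,2,3$.

Let $n=k=12$, with four voters voting $Z\cup X_h$ for each $h$. Every committee $W$ satisfies
\[
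\sum_{h=1}^3|W\cap(Z\cup X_h)|=12+2|W\cap Z|\le20.
\]
So for some $h$, the expected number of winners in $Z\cup X_h$ is less than $7$. This remains true after the four corresponding voters switch to $X_h$.

Let $W$ be in the core of the new profile. Then $X_h\subseteq W$. Put $z=|W\cap Z|$. The numbers $u$ and $u'$ of winners approved by the other two groups satisfy $u+u'=8+z$ and $u,u'\ge4$. If $z\le2$, form $T$ from $Z$ together with $u-3$ and $u'-3$ candidates from these groups' own sets. All eight voters prefer $T$, and $|T|=6+z\le8$, which contradicts the choice of $W$. Thus $z\ge3$, and every committee in the core has at least $7$ members in $Z\cup X_h$. Hence (b) fails.

Now assume (a). In any expansion, the votes are arcs of a circle of candidates. We use the parking process of \citet{KW66}. Divide each candidate into $n$ consecutive slots and give each voter $k$ tokens. A token starts at the first slot of its owner's arc and moves clockwise to the first free slot. For the votes $\emptyset$ and $C$, it starts at the first slot of a fixed candidate. Let $x(c)$ be the fraction of the slots of $c$ that end up occupied, and write $x(A)=\sum_{c\in A}x(c)$. Note that $x(C)=k$.

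The occupied slots do not depend on the order of insertion. Indeed, two consecutive tokens either head for different free slots, or head for the same one and fill it and the next free slot in either order. We may therefore insert any given voter's tokens last. If she reports her true vote $v$, her tokens all land in $v$, or $v$ becomes full. Thus truthful reporting maximizes $x(v)$.

We round $x$ by systematic sampling \citep{Mad49}, as \citet{ABS26} do to preserve the core on CI. Arrange half-open segments of lengths $x(c)$, in order, on a circle of circumference $k$. Choose $k$ points at unit spacing with a uniformly random offset, and let $W$ consist of the candidates whose segments contain a point. Then $|W|=k$ and each $c$ is selected with probability $x(c)$, so the rule is strategyproof in expectation. Moreover, $|W\cap v|\ge\lfloor x(v)\rfloor$ for every arc $v$.

Fix an outcome $W$ and a nonempty set $T$, and let $S$ be the set of voters who prefer $T$ to $W$. Call an arc $I$ \emph{heavy} if $|T\cap I|>x(I)$, and let $G$ be the set of candidates at which some heavy arc starts. For $i\in S$, the arc $v_i$ is heavy and therefore not full. So each token of $i$ lands at some $c\in v_i$, and the candidates of $v_i$ before $c$ are full. Deleting them leaves a heavy arc, so $c\in G$. Hence $|S|k/n\le x(G)$.

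For $c\in G$, let $I_c$ be the shortest heavy arc starting at $c$. By minimality, every nonempty suffix of $I_c$ is heavy. Thus $c'\in I_c$ implies $c'\in G$ and $I_{c'}\subseteq I_c$. If two arcs intersect, one contains the start of the other, so the arcs $I_c$ are nested or disjoint. Consequently $G$ is a disjoint union of heavy arcs, and $x(G)<|T|$. We conclude that $|S|<|T|n/k$.
\end{proof}

\section{Conclusions and Open Problems}

We have shown that one-dimensional structure reconciles proportionality with strategyproofness in approval-based committee elections. When the candidates' positions are public, a single deterministic rule is strategyproof and selects from the Droop core on CI, VI and all other LC domains. On public PSC domains, strategyproofness is compatible with JR. Peters' impossibility thus fails throughout the hierarchy of Elkind and Lackner once the domain is fixed in advance.

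We have not determined whether strategyproofness is compatible with EJR or the core on every PSC domain. Nor do we know whether the randomization in Theorem~\ref{thm:maximal} can be avoided. For VI, one could also consider a different information model, in which the order of the voters is public and the candidates' intervals are not. Finally, the sweep rule depends on a direction and may elect a candidate although another has strictly more supporters. Proposition~\ref{prop:pareto} shows that some inefficiency is unavoidable. A description of all strategyproof core-selecting rules on CI, in the spirit of \citet{Mou80}, would show how much.

\begin{thebibliography}{99}

\bibitem[Ai and Tao(2026)]{AT26}
Y.~Ai and B.~Tao.
Multi-winner elections: Justified representation, strategyproofness, and risk-avoiding truthfulness.
arXiv:2608.15370, 2026.

\bibitem[Avramidis et~al.(2026a)]{ALS26}
D.~Avramidis, A.~Lassota, U.~Schmidt-Kraepelin, and A.~Vetta.
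Computing Thiele rules on interval elections and their generalizations.
arXiv:2605.03067, 2026a.

\bibitem[Avramidis et~al.(2026b)]{ABS26}
D.~Avramidis, M.~de~Berg, and U.~Schmidt-Kraepelin.
Best-of-both worlds proportionality in structured committee elections.
arXiv:2610.28151, 2026b.

\bibitem[Aziz et~al.(2017)]{ABC17}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh.
Justified representation in approval-based committee voting.
\emph{Social Choice and Welfare}, 48(2):461--485, 2017.

\bibitem[Delemazure et~al.(2023)]{DDE23}
T.~Delemazure, T.~Demeulemeester, M.~Eberl, J.~Israel, and P.~Lederer.
Strategyproofness and proportionality in party-approval multiwinner elections.
In \emph{AAAI'23}, 2023.

\bibitem[Elkind et~al.(2014)]{EFS14}
E.~Elkind, P.~Faliszewski, and P.~Skowron.
A characterization of the single-peaked single-crossing domain.
In \emph{AAAI'14}, pages 654--660, 2014.

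\bibitem[Elkind and Lackner(2015)]{EL15}
E.~Elkind and M.~Lackner.
Structure in dichotomous preferences.
In \emph{IJCAI'15}, pages 2019--2025, 2015. Extended version: arXiv:1505.00341.

\bibitem[Godziszewski et~al.(2021)]{GBS21}
M.~Godziszewski, P.~Batko, P.~Skowron, and P.~Faliszewski.
An analysis of approval-based committee rules for 2D-Euclidean elections.
In \emph{AAAI'21}, 2021.

\bibitem[Kluiving et~al.(2020)]{KVV20}
B.~Kluiving, A.~de~Vries, P.~Vrijbergen, A.~Boixel, and U.~Endriss.
Analysing irresolute multiwinner voting rules with approval ballots via SAT solving.
In \emph{ECAI'20}, 2020.

\bibitem[Konheim and Weiss(1966)]{KW66}
A.~G. Konheim and B.~Weiss.
An occupancy discipline and applications.
\emph{SIAM Journal on Applied Mathematics}, 14(6):1266--1274, 1966.

\bibitem[Lackner and Skowron(2023)]{LS23}
M.~Lackner and P.~Skowron.
\emph{Multi-Winner Voting with Approval Preferences}.
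Springer, 2023.

\bibitem[Madow(1949)]{Mad49}
W.~G. Madow.
On the theory of systematic sampling, II.
\emph{Annals of Mathematical Statistics}, 20(3):333--354, 1949.

\bibitem[Manurangsi and Sornat(2026)]{MS26}
P.~Manurangsi and K.~Sornat.
Polynomial-time algorithm for Thiele voting rules with voter interval preferences.
arXiv:2604.05953, 2026.

\bibitem[Moulin(1980)]{Mou80}
H.~Moulin.
On strategy-proofness and single peakedness.
\emph{Public Choice}, 35(4):437--455, 1980.

\bibitem[Peters(2018a)]{Pet18a}
D.~Peters.
Proportionality and strategyproofness in multiwinner elections.
In \emph{AAMAS'18}, 2018a. We refer to the corrected version, arXiv:2104.08594.

\bibitem[Peters(2018b)]{Pet18b}
D.~Peters.
Single-peakedness and total unimodularity: New polynomial-time algorithms for multi-winner elections.
In \emph{AAAI'18}, 2018b.

\bibitem[Pierczy\'nski and Skowron(2022)]{PS22}
G.~Pierczy\'nski and P.~Skowron.
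Core-stable committees under restricted domains.
In \emph{WINE'22}, 2022. arXiv:2108.01987.

\bibitem[Sui et~al.(2013)]{SBS13}
X.~Sui, C.~Boutilier, and T.~Sandholm.
Analysis and optimization of multi-dimensional percentile mechanisms.
In \emph{IJCAI'13}, 2013.

\end{thebibliography}
\end{document}
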